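# The Precision Cost of Locally Closest Joining in UPGMA and WPGMA

Claude

*Autonomous unpublished manuscript*

## Abstract

UPGMA and WPGMA are commonly implemented by joining 'locally closest' rather than 'globally closest' cluster-pairs. Gronau and Moran proved that the two schemes are equivalent for convex and commutative reduction formulae, and showed that one particular rounding of UPGMA destroys the equivalence. We ask whether better roundings exist, among formulae which depend on the two old dissimilarities and on the cluster sizes. For $n$ elements with dissimilarities in $\{1,\dots,n\}$ and errors of at most 1, every convex formula which preserves the equivalence needs $3\log n-O(1)$ bits per dissimilarity for UPGMA, and $n-O(\sqrt n)$ bits for WPGMA. Exact arithmetic matches both bounds up to lower-order terms. We then construct a non-convex rounding of WPGMA which preserves the equivalence using $O(\log^2 n)$ bits. This is asymptotically optimal among commutative formulae which ignore cluster sizes.

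**Key Words:** Hierarchical clustering, UPGMA, WPGMA, nearest-neighbor chain, finite precision, lower bounds

## 1 Introduction

Many hierarchical clustering algorithms start from singleton clusters and repeatedly join two clusters until one is left. The *globally closest pair* (GCP) scheme always joins a pair of minimal dissimilarity. The *locally closest pair* (LCP) scheme may join any two clusters which are nearest neighbors of each other. Both break ties arbitrarily. The freedom of the LCP scheme underlies the nearest-neighbor chain technique [12], the standard way of running such algorithms with $O(n^2)$ arithmetic operations.

When $C_i$ and $C_j$ are joined, a *reduction formula* $F$ gives the dissimilarity between their union and each remaining cluster:

$$D(C_k,C_i\cup C_j)\leftarrow F\big(D(C_k,C_i),\,D(C_k,C_j);\ |C_i|,|C_j|,|C_k|\big).\tag{1}$$

The joined pair is unordered, so $F(x,y;a,b,c)=F(y,x;b,a,c)$. The two formulae studied here are

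$$\textbf{UPGMA: }\ \frac{ax+by}{a+b},\qquad\qquad\textbf{WPGMA: }\ \frac{x+y}{2}.\tag{2}$$

A formula is *convex* if its result lies between $x$ and $y$ (inclusive), and *reducible* if its result is at least $\min\{x,y\}$. It is *commutative* if joining two disjoint cluster-pairs gives the same matrix in either order.

Gronau and Moran [7, Theorem 3.3] proved that for a convex and commutative formula, every output of the LCP algorithm is an output of the GCP algorithm on the same input. They noted that reducibility can replace convexity; see also Müllner [11, Theorem 1]. Their theorem covers both formulae in (2), but only in exact arithmetic: they also showed that it fails when UPGMA is rounded up to an integer.

It is natural to ask whether a more careful rounding would do. There is much room for design, since a rounding may depend on the cluster sizes, use an unevenly spaced number system, and be non-monotone. For the related task of summation, order-independent rounding is available at modest cost [3].

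The main contribution of this paper is a proof that convex rounding gains essentially nothing over exact arithmetic if the equivalence is to be kept. Let the input dissimilarities be integers in $\{1,\dots,M\}$. Consider a convex formula of the form (1) which preserves the equivalence and errs by at most $\delta$ in each reduction.

- For UPGMA it needs $2\log n+\log\frac{M}{\delta+1}-O(1)$ bits per dissimilarity, provided $M\ge4\delta+6$ (Theorem 3.1).
- For WPGMA it needs $n-O(\sqrt n+n\delta/M)$ bits, and at least $n/2-129$ bits, provided $M>320\delta+5$ (Corollary 4.4). Thus linearly many bits are needed even when each reduction may err by a small constant fraction of the whole input range.

For WPGMA there is a way out, which is to give up convexity and keep reducibility. These two properties are interchangeable in the equivalence theorem, but they turn out to differ enormously in the precision they require (Theorems 5.1 and 5.2). Table 1 summarizes the results. All logarithms are in base 2.

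| Requirement on the formula | UPGMA | WPGMA |
|---|---|---|
| Convex, equivalence not required | $\le2\log n+O(1)$ | $\le\log n+\log\log n+O(1)$ |
| Convex, LCP equivalent to GCP | $3\log n\pm O(1)$ | $n\pm O(\sqrt n)$ |
| Reducible, commutative, independent of sizes | | $\Theta(\log^2n)$ |

Table 1: The optimal number of bits per dissimilarity, when $M=n$ and every computed dissimilarity must be within 1 of its exact value.

The closest earlier result is the single counterexample of [7]. For a formula which ignores sizes, commutativity is the *bisymmetry* equation of Aczél [1]. Symmetric, bisymmetric, strictly increasing means on a real interval are quasi-arithmetic, even without assuming continuity [2], and symmetry was recently removed as well [10]. Those results assume strict monotonicity, which is just what rounding gives up. We borrow from [1] the idea of parametrizing values by dyadic fractions.

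Glebsky, Gordon and Henson [6] showed that the real field cannot be approximated by finite associative rings, which is a qualitative obstruction of a similar kind. Wang [13] showed that approximately counting the ones in a stream of $n$ bits takes $\Omega(n)$ deterministic states. This accounts for about $\log n$ bits in UPGMA, whether or not equivalence is required. It does not apply to WPGMA, whose weights decay geometrically.

The paper proceeds as follows. Section 2 defines the model and shows that equivalence forces order-independence. Sections 3 and 4 prove the lower bounds for UPGMA and WPGMA. Section 5 treats non-convex formulae.

## 2 Order-Independence of Sound Reduction Formulae

Fix $n$ and $M$. An input is *admissible* if it has at most $n$ elements and its dissimilarities are in $\{1,\dots,M\}$. An *admissible execution* is an LCP execution on such an input. A formula operates on a set $V\supseteq\{1,\dots,M\}$ of real numbers. Both $V$ and $F$ may depend on $n$ and $M$.

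**Definition 2.1** (Soundness, precision and error). *A formula is **sound** if, on every admissible input, every hierarchy returned by its LCP algorithm can be returned by its GCP algorithm.*

*Its **precision** is $\max_{a,c}\log|V_{a,c}|$, where $V_{a,c}$ is the set of dissimilarities which occur between clusters of sizes $a$ and $c$ in admissible executions.*

*Relative to a formula in (2), it has **step error** at most $\delta$ if each reduction in an admissible execution is within $\delta$ of (2) applied to the same arguments. It has **total error** at most $\delta$ if each dissimilarity in an admissible execution is within $\delta$ of the one obtained by performing the same joinings with (2) throughout.*

**Discussion:** Precision bounds from below the length of any fixed-length encoding of a dissimilarity, even if the decoder knows the cluster sizes. Total error $\delta$ implies step error at most $2\delta$, so a bound on the step error is the weaker assumption.

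Exact UPGMA produces multiples of $1/(ac)$, so its precision is at most $2\log n+\log M$. Exact WPGMA produces multiples of $2^{-(n-2)}$, so its precision is at most $n+\log M$.

Rounding every result up to a multiple of $u=2^{-j}\le1$ keeps a formula convex. The total error is then at most $nu$ for UPGMA. For WPGMA it is at most $u\log(ac)$, by induction and the inequality $\frac12(\log a+\log b)+1\le\log(a+b)$. This gives the first row of Table 1.

**Until the end of Section 4, $F$ is convex and sound.** In particular, $F(x,x;a,b,c)=x$.

Fix integers $5\le p<q\le M$. A *block* is a matrix $X$ with entries in $\{p,q\}$, whose rows are the leaves of a rooted binary tree $S$ and whose columns are the leaves of another rooted binary tree $T$. We require $|S|+2|T|\le n$, where $|S|$ is the number of leaves of $S$. The *halves* of a tree are the two subtrees below its root.

A *schedule* is a sequence of joinings which builds both $S$ and $T$. Starting from the dissimilarities $X$, it produces a dissimilarity between $S$ and $T$. Every schedule is the beginning of an admissible execution: set all dissimilarities inside $S$ and inside $T$ to 1, and observe that they remain 1. Hence the error bound applies to all reductions in a schedule, and their results count towards the precision.

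**Lemma 2.2.** *All schedules of a block produce the same dissimilarity between $S$ and $T$.*

*Proof.* We use induction on $|S|+|T|$. By the induction hypothesis, the result of a schedule is determined by its last joining. This settles the case in which $S$ or $T$ is a single leaf. Otherwise, let $u$ be the result when the root of $S$ is formed last, and $v$ the result when the root of $T$ is formed last.

Construct an admissible input from $S$ and two copies $T',T''$ of $T$:

- Between $S$ and each copy, the dissimilarities are given by $X$.
- Between $T'$ and $T''$ they all equal $q$.
- Inside each of the six halves they equal 1.
- Between the two halves of $T'$ they equal 2, between those of $S$ they equal 3, and between those of $T''$ they equal 4.

By convexity these constants persist while the trees are built, and dissimilarities between different trees stay in $[p,q]$.

An LCP execution may build $S$, then $T'$, and then $T''$. It obtains $D(S,T')=D(S,T'')=v\le q=D(T',T'')$, so it may join $S$ with either copy. By soundness, both resulting hierarchies are GCP outputs.

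A GCP execution which returns either hierarchy must first build the six halves. It must then form the roots of $T'$, $S$ and $T''$, in this order. It therefore obtains $D(S,T')=u$ and $D(S,T'')=v$. Since both pairs can be globally closest, $u=v$. $\square$

We call this common result the *value* of the block. It can be computed by applying $F$ to the values of the two row halves, or to the values of the two column halves. A *sub-block* is the restriction of a block to the leaves below one node of $S$ and one node of $T$. Splitting repeatedly gives the following rule.

**Substitution rule.** *Replacing the entries of a sub-block, in a way which preserves its value, preserves the value of the block.*

A block is *complete* if both its trees are complete binary trees.

**Lemma 2.3.** *Let $a,c\ge2$ be powers of two with $a+2c\le n$. There is a function $\varphi$ such that every complete block with at most $a$ rows and at most $c$ columns has value $\varphi(r)$, where $r$ is the fraction of its entries which equal $q$.*

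*Proof.* Placing two copies of a block side by side, or one above the other, preserves its value. So it suffices to consider $a\times c$ blocks.

Let $\Gamma$ be the group of permutations of the $ac$ positions which preserve the value of every such block. By the symmetry of $F$ and the substitution rule, $\Gamma$ contains every automorphism of $T$ applied to a single row, and every automorphism of $S$ applied to a single column.

Fix a position $(i,j)$, and let $j'$ be the sibling of $j$. Then $\Gamma$ contains the transposition of $(i,j)$ and $(i,j')$. Conjugating by an automorphism of column $j'$ gives the transposition of $(i,j)$ and $(i',j')$, for any $i'\ne i$. Conjugating again, by an automorphism of row $i'$, gives the transposition of $(i,j)$ with any position in row $i'$. These transpositions generate all permutations. $\square$

## 3 A Lower Bound for Convex Roundings of UPGMA

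By Lemma 2.3, a complete block is described by a count. We show that if $F$ confuses two consecutive counts, then the confusion can be repeated until it spans half the range.

**Theorem 3.1.** *Let $F$ be a convex and sound formula with step error at most $\delta$ relative to UPGMA. Let $\Delta=\lfloor4\delta\rfloor+1$, and assume $n\ge8$ and $M\ge\Delta+5$. Then the precision of $F$ is at least*

$$2\log n+\log\left\lfloor\frac{M-5}{\Delta}\right\rfloor-8.$$

*Proof.* Let $a$ be the largest power of two not exceeding $n/2$. Put $c=a/2$, $B=ac/8$ and $h=1/(4B)$. Then $B$ is an integer greater than $n^2/256$. Take $p,q$ with $q-p=\Delta$, and let $\varphi$ be given by Lemma 2.3.

A block with $a/2$ rows and $c$ columns has $4B$ entries. So for multiples $r,s\in[0,1]$ of $h$,

$$\varphi\Big(\frac{r+s}2\Big)=F\big(\varphi(r),\varphi(s);\,a/2,a/2,c\big).\tag{3}$$

First we show that $\varphi$ is nondecreasing on the multiples of $h$. Suppose that $r<s$ and $\varphi(r)>\varphi(s)$. Let $\alpha,\dots,\beta$ be the maximal run of consecutive multiples of $h$ which contains $r$ and on which $\varphi\ge\varphi(r)$. The run contains neither $s$ nor 0, since $\varphi(0)=p\le\varphi(s)$. Hence $\alpha-h$ and $\beta+h$ lie in $[0,1]$, and $\varphi<\varphi(r)$ at both. The pairs $(\alpha,\beta)$ and $(\alpha-h,\beta+h)$ have the same midpoint. By (3) and convexity, $\varphi$ is both at least $\varphi(r)$ and less than $\varphi(r)$ there, a contradiction.

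Next we show that $\varphi$ is strictly increasing on the multiples of $1/B$. Suppose that $\varphi(j/B)=\varphi((j+1)/B)$ for some $0\le j<B$, and let $B\le k<3B$ be an integer. In a complete $(a/2)\times c$ block, choose an $(a/4)\times(c/2)$ sub-block, which has $B$ entries. Place $j$ entries $q$ inside it and $k-j$ outside it. The substitution rule gives $\varphi(kh)=\varphi((k+1)h)$. As this holds for all such $k$, we get $\varphi(1/4)=\varphi(3/4)$. But (3) and the error bound give

$$\varphi(3/4)-\varphi(1/4)\ \ge\ \frac{\varphi(1/2)+q}{2}-\frac{p+\varphi(1/2)}{2}-2\delta\ =\ \frac\Delta2-2\delta\ >\ 0.$$

Thus $V_{a,c}$ contains $B$ distinct values in $[p,q)$. The theorem follows by applying this to $\lfloor(M-5)/\Delta\rfloor$ disjoint intervals. $\square$

For $\delta=1$ and $n\ge32$, the proof finds at least 16 values in $[5,10)$. So the counterexample of [7] is no accident: for $n\ge32$ and $M\ge10$, no rule of the form (1) for rounding UPGMA to an adjacent integer is sound.

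## 4 A Lower Bound for Convex Roundings of WPGMA

Complete blocks have only polynomially many values. To find exponentially many we use *caterpillars*, the trees obtained by joining elements $1,2,3,\dots$ one at a time to a growing cluster.

The first elements of a long caterpillar have exponentially small weight. A confusion which involves only these elements cannot be amplified by repetition, since only $n$ elements are available. Instead, we show that convexity passes such a confusion from each element to the next, until it reaches the root.

**Theorem 4.1.** *Let $F$ be a convex and sound formula with step error at most $\delta$ relative to WPGMA. Let $R\ge4$ be a power of two with $M-5>80R\delta$. Then the precision of $F$ is at least $(1-2/R)(n-64R)-1$.*

We first set up the blocks used in the proof. Put

$$\eta=\frac1{8R},\qquad K=\frac4\eta=32R,\qquad m=n-2K.$$

We may assume $m\ge2$, since otherwise the bound is negative. Take $p=5$ and $q=M$, and rescale all dissimilarities affinely so that $p$ becomes $-1$ and $q$ becomes 1. The step error becomes at most $\varepsilon=2\delta/(M-5)$, and $5\varepsilon<\eta$.

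Consider a complete block with one row and at most $K$ columns. By Lemma 2.3, with $a=2$ and $c=K$, its value is a function $\rho(y)$ of the average $y$ of its entries. We claim that $|\rho(y)-y|\le2\varepsilon$. Indeed, the entries can be ordered so that one half is constant, and then induction on the length bounds the error by $\frac12(0+2\varepsilon)+\varepsilon$. Put $e=\rho(0)$. A row of length two shows that $|e|\le\varepsilon$.

Call a vector with coordinates in $[-1,1]$ *fine* if they are multiples of $\eta/2$, and *coarse* if they are multiples of $\eta$. For a fine vector $z$ of length $t\le m$, consider a block whose row tree is the caterpillar on $1,\dots,t$, whose column tree is complete with $K$ leaves, and whose $i$-th row has average $z_i$. By the substitution rule, its value depends only on $z$. Denote it by $g(z)$.

The exact WPGMA value of this block is the linear function $W$ defined by $W(z_1)=z_1$ and $W(z,y)=\frac12(W(z)+y)$. Since $\frac12(4\varepsilon+2\varepsilon)+\varepsilon=4\varepsilon$, induction on $t$ gives

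$$|g(z)-W(z)|\le4\varepsilon.\tag{4}$$

Let $G(z)=g(z,0,\dots,0)$, where $z$ is padded with zeros to length $m$. Each added row combines the current value with $e$. By convexity, $G(0)=e$, and the added rows cannot move a value across $e$. Together with (4) and $5\varepsilon<\eta$, this gives

$$W(z)\ge\eta\ \Rightarrow\ G(z)\ge e,\qquad\qquad W(z)\le-\eta\ \Rightarrow\ G(z)\le e.\tag{5}$$

A coarse vector can also be realized with $K/2$ columns. The resulting block has the same value, as is seen by placing two copies side by side. Writing $x\oplus y=F(x,y;K/2,K/2,m)$, we conclude that for coarse $z,y$ of equal length,

$$G\Big(\frac{z+y}2\Big)=G(z)\oplus G(y).\tag{6}$$

Say that $z$ is *forgotten* if $G(z)=e$. Let $\mathbf 1_t$ denote the all-ones vector of length $t$.

**Lemma 4.2.** *If a coarse vector $z$ of length $t$ with $W(z)\ge4\eta$ is forgotten, then $\frac12\mathbf 1_t$ is forgotten.*

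*Proof.* Let $x,y$ be coarse vectors of length $t$, with $x$ forgotten. By (6),

$$G\Big(\frac{x+y}2\Big)=G(x)\oplus G(y)=G(0)\oplus G(y)=G\Big(\frac y2\Big).\tag{7}$$

Taking $x=z$ and $y=-2\eta\mathbf 1_t$ gives $G(z/2-\eta\mathbf 1_t)=G(-\eta\mathbf 1_t)$. By (5), the left side is at least $e$ and the right side is at most $e$. Hence the coarse vector $-\eta\mathbf 1_t$ is forgotten.

Now apply (7) with $x=-\eta\mathbf 1_t$ and $y=j\eta\mathbf 1_t$, for $j=1,\dots,1/\eta$. This gives $G\big(\frac{(j-1)\eta}2\mathbf 1_t\big)=G\big(\frac{j\eta}2\mathbf 1_t\big)$ for each $j$. Therefore $G(\frac12\mathbf 1_t)=G(0)=e$. $\square$

**Lemma 4.3.** *No coarse vector $z$ with $W(z)\ge4\eta$ is forgotten.*

*Proof.* Otherwise $\frac12\mathbf 1_t$ is forgotten for some $t$. If $t<m$, then $(\frac12\mathbf 1_t,0)$ is a forgotten coarse vector of length $t+1$, and its $W$-value is $1/4\ge4\eta$. By Lemma 4.2, $\frac12\mathbf 1_{t+1}$ is forgotten. Repeating this argument gives $g(\frac12\mathbf 1_m)=e$. But (4) gives $g(\frac12\mathbf 1_m)\ge\frac12-4\varepsilon>\varepsilon\ge e$. $\square$

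It remains to turn two blocks of equal value into a forgotten vector.

*Proof of Theorem 4.1.* Let $k=\log R$. Let $\mathcal U$ be the set of vectors $u\in\{-1,1\}^m$ with $u_1=1$ and with no $k$ consecutive coordinates equal to $-1$. We show that $G$ is injective on $\mathcal U$.

Suppose that $G(u)=G(v)$ for distinct $u,v\in\mathcal U$. By (6),

$$G\Big(\frac{u-v}2\Big)=G(u)\oplus G(-v)=G(v)\oplus G(-v)=G(0)=e.$$

Let $t\ge2$ be the last coordinate at which $u$ and $v$ differ, and assume without loss of generality that $u_t=1$. The first $t$ coordinates of $(u-v)/2$ form a forgotten coarse vector $z$ with $z_t=1$.

There is an index $i$ with $\max\{1,t-k\}\le i<t$ and $u_i=1$, and so $z_i\ge0$. In $W(z)$, coordinate $t$ has weight $1/2$, the other weights sum to $1/2$, and coordinate $i$ has weight at least $2^{-k-1}$. Hence $W(z)\ge2^{-k-1}=4\eta$, contradicting Lemma 4.3.

Finally we count $\mathcal U$. By Harris's inequality [8], the probability that several increasing events hold together in the uniform cube is at least the product of their probabilities. The set $\mathcal U$ is the intersection of one increasing event of probability $1/2$ and at most $m$ increasing events of probability $1-1/R$. Therefore

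$$|V_{m,K}|\ge|\mathcal U|\ge2^{m-1}(1-1/R)^m\ge2^{(1-2/R)m-1}.\qquad\square$$

**Corollary 4.4.** *Let $M>320\delta+5$. A convex and sound formula with step error at most $\delta$ relative to WPGMA has precision at least $n/2-129$, and at least $n-O(\sqrt n+n\delta/M)$.*

*Proof.* For the first bound take $R=4$. For the second, take the largest power of two $R\le\max\{4,\sqrt n\}$ with $80R\delta<M-5$. Then $2R>\sqrt n$ or $160R\delta\ge M-5\ge M/6$. In both cases $2n/R+64R=O(\sqrt n+n\delta/M)$. $\square$

**Discussion:** Under the hypotheses of Corollary 4.4, an implementation which writes its $\Theta(n^2)$ dissimilarities in fields of one fixed width writes $\Omega(n^3)$ bits. This is a cost of the LCP scheme. Eppstein's quadtree method [4] runs the GCP scheme itself with $O(n^2)$ operations, so it can use the short numbers in the first row of Table 1. We claim no time bound for algorithms which avoid writing out the dissimilarities.

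## 5 Rounding WPGMA Without Convexity

Lemma 4.2 uses both inequalities in (5), whereas reducibility supplies only the first. We now show that this difference is real. The construction keeps the contributions of different depths apart and discards the deep ones, much as reproducible summation discards low-order bins [3].

**Theorem 5.1.** *For all $n,M$ and $0<\delta\le1$, there is a reducible and commutative (hence sound) formula which is independent of cluster sizes, has total error at most $\delta$ relative to WPGMA, and has precision $O(\log^2(Mn/\delta))$.*

*Proof.* Put $B=\lceil Mn^2/\delta\rceil$, $L=\lceil\log B\rceil$ and $\theta=B/(2B+1)$. Consider the polynomials $P(\xi)$ of degree at most $L$, with coefficients in $\{0,\dots,B\}$, which satisfy $P(\theta)\le M-1$. Let $V$ consist of the corresponding numbers $M-P(\theta)$. Then $V\supseteq\{1,\dots,M\}$ and $\log|V|\le(L+1)\log(B+1)$.

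Each number in $V$ determines its polynomial, because a nonzero integer polynomial with root $\theta$ has a leading coefficient divisible by $2B+1$.

Let $[P]$ be obtained from $P$ by deleting the terms of degree above $L$ and capping the coefficients at $B$. Define

$$F\big(M-P(\theta),\,M-Q(\theta)\big)=M-\big[\xi(P+Q)\big](\theta).\tag{8}$$

The subtracted quantity is at most $\theta(P(\theta)+Q(\theta))\le\max\{P(\theta),Q(\theta)\}$. So $F$ takes values in $V$ and is reducible. When two disjoint pairs are joined, either order combines the four polynomials between them into $[\xi^2(P_1+P_2+P_3+P_4)]$. So $F$ is commutative.

Consider two clusters in an admissible execution. For elements $i,j$, one from each cluster, let $d_{ij}$ be the sum of their depths in the trees of the two clusters. By induction, the polynomial between the clusters is $[P]$, where

$$P(\xi)=\sum_{i,j}(M-D(i,j))\,\xi^{d_{ij}},$$

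and the exact WPGMA value is $M-P(1/2)$. No coefficient of $P$ exceeds $Mn^2/4\le B$, so none is capped. A term with $d=d_{ij}>L$ contributes an error of at most $M2^{-L}\le M/B$. A term with $d\le L$ contributes at most $M(2^{-d}-\theta^d)\le M(\frac12-\theta)\le M/B$. The total is at most $Mn^2/B\le\delta$. $\square$

Formula (8) stores logarithmically many counters of logarithmic length. Our last result shows that this much is needed. Its proof combines collisions linearly, an idea familiar from lower bounds for data streams [5].

**Theorem 5.2.** *Let $n$ be sufficiently large and let $M\ge n$. A commutative formula which is independent of cluster sizes, and has total error at most 1 relative to WPGMA, has precision at least $\lfloor\frac16\log n\rfloor^2$.*

*Proof.* Write $x*y=F(x,y)$. Then $x*y=y*x$, and commutativity means that $(w*x)*(y*z)=(w*y)*(x*z)$.

Put $p=\lceil M/2\rceil$ and $q=M$. We consider binary trees with fewer than $n$ leaves and height at most $n/10$, whose leaves are labelled $p$ or $q$. The *value* of such a tree is obtained by applying $*$ at each internal node. Its *profile* is $P(\xi)=\sum\xi^{\operatorname{depth}(i)}$, summed over the leaves $i$ labelled $q$. We start with two facts.

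*(i) The value occurs in an admissible execution, between the whole tree and a singleton, and is within 1 of $p+(q-p)P(1/2)$.*

Let the dissimilarity of two leaves be three times the height of their lowest common ancestor. Add one element whose dissimilarities are the labels. Build the tree from the bottom up. Inductively, the error bound puts two siblings with a parent of height $h$ at dissimilarity at most $3h+1$, and puts every other cluster farther from both. So each joining is locally closest.

*(ii) For a fixed tree, the value depends only on the profile.*

This is a standard consequence of the two identities (cf. [9]). It suffices to show that two leaves of equal depth can be exchanged, which we do by induction on their distance from their lowest common ancestor. Distance 1 is symmetry. Otherwise, write the expression at that ancestor as $(w*x)*(y*z)$, with the two leaves inside $w$ and $y$. Rewrite it as $(w*y)*(x*z)$, exchange the leaves by induction, and rewrite it back.

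Let $\ell=\lfloor\frac16\log n\rfloor$ and $J=2\ell^2$, and suppose that the precision is less than $\ell^2$. By (i), among any $2^{\ell^2}$ labellings of a fixed tree, two have the same value.

*Two collisions.* Let $A$ be a caterpillar with $\ell+1$ leaves, each replaced by a complete tree of depth $\ell$. It has between $2^\ell$ and $2^{\ell+1}$ leaves at each of the depths $\ell+1,\dots,2\ell$, and so it has at least $2^{\ell^2}$ profiles. Fix two labellings of $A$ with equal values and different profiles, and let $f$ be the second profile minus the first. Then $\deg f\le2\ell$, and the coefficients of $f$ have absolute value at most $2^{\ell+1}$. Write $f=\xi^rf_0$ with $f_0(0)\ne0$.

Let $C$ be a caterpillar with $J+1$ leaves, and vary the label of one leaf at each of the depths $2,4,\dots,J$. Two of these $2^{\ell^2}$ labellings have equal values. Order them so that the second profile minus the first is $g=\xi^sU$ with $U(0)=1$. The polynomial $U$ has only even powers and has coefficients in $\{-1,0,1\}$. Hence $U(1/2)\ge2/3$.

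*Combining the collisions.* Since $f_0$ and $\xi^s$ are coprime, there are real polynomials $\alpha,\beta$ with $\alpha f_0+\beta\xi^s=1$, $\deg\alpha<s$ and $\deg\beta<2\ell$. Thus

$$\xi^rU=(\alpha U)f+(\beta\xi^r)g,$$

where both multipliers have degree at most $J$. Put $d=3\ell+r$. Multiplying by $\xi^{3\ell}$ gives

$$\xi^dU=\sum_i\lambda_i\gamma_i,\tag{9}$$

with real $\lambda_i$ and at most $2(J+1)$ terms. Each $\gamma_i$ is $\xi^jf$ or $\xi^jg$ for some $3\ell\le j\le3\ell+J$, and involves only the powers $d,\dots,d+2J$.

*A tree containing the collisions.* Put $Q=2^{d-2}$, and build a tree $H$ from two halves.

- The left half is a caterpillar with $2J+2$ leaves, each replaced by a complete tree with $Q$ leaves. It provides at least $Q$ leaves at each of the depths $d,\dots,d+2J$ of $H$.
- The right half is a caterpillar with $3\ell+J$ leaves, each replaced by a node whose two subtrees are copies of $A$ and $C$. It provides copies of $A$ and $C$ rooted at each of the depths $3\ell,\dots,3\ell+J$ of $H$.

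Since $d\le5\ell$, the tree $H$ has $O(\ell^22^{5\ell})<n$ leaves and height $O(\ell^2)\le n/10$.

Give every copy of $A$ and $C$ its first labelling, and label with $q$ exactly $Q/2$ leaves of the left half at each of the depths $d,\dots,d+2J$. Let $P_0$ be the resulting profile. Call an integer polynomial $P$ *near* if $P-P_0$ involves only the powers $d,\dots,d+2J$ and has coefficients of absolute value at most $Q/2$. Every near $P$ is realized by relabelling the left half alone. Switching a suitable copy of $A$ or $C$ to its second labelling then adds $\gamma_i$ to the profile and preserves the value. So by (ii), two near profiles which differ by some $\gamma_i$ have the same value.

Now let $\tau$ increase from 0 to $Q/4$, and follow the profiles

$$P_\tau=P_0+\sum_i\lfloor\tau\lambda_i\rfloor\gamma_i,$$

making simultaneous changes one at a time. By (9), every profile on this path differs from $P_0+\tau\xi^dU$ by at most $E=2(J+1)2^{\ell+1}$ in each coefficient. Since $Q\ge2^{3\ell-2}$, we have $E=o(Q)$, so all these profiles are near. Hence $P_0$ and $P_{Q/4}$ have the same value. On the other hand,

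$$P_{Q/4}(1/2)-P_0(1/2)\ \ge\ 2^{-d}\Big(\frac Q4\cdot\frac23-2E\Big)\ =\ \frac1{24}-o(1).$$

As $q-p\ge(n-1)/2$, the two exact WPGMA values differ by more than 2. This contradicts (i). $\square$

In conclusion, among convex formulae of the form (1) with constant error, the equivalence of the LCP and GCP schemes costs essentially the full precision of exact arithmetic in the setting of Table 1. For WPGMA, passing from convex to reducible formulae lowers the cost from about $n$ bits to $O(\log^2n)$. We do not know whether a non-convex formula which uses the cluster sizes can lower it to $O(\log n)$.
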